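# Simultaneous Achievability of Non-Linear Strong Data-Processing for Quantum Hockey-Stick Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-linear strong data-processing inequality (SDPI) of Nuradha, George and Hirche bounds every hockey-stick divergence between the outputs of a locally private quantum channel. For a given pair of states it is tight at each threshold, but the optimal channel changes with the threshold, and the underlying tests need not commute. We ask whether one channel can serve all thresholds.

We prove that it can, up to universal constants, for all states and all privacy parameters. This determines the locally private quantum Stein exponent of every pair of states up to a universal factor. The constant cannot tend to one as privacy is relaxed: two hockey-stick divergences can be preserved with vanishing loss, uniformly in the dimension, but three cannot. Our main tool is a dimension-free compression theorem. It also shows that $O(\log\log(1/\chi))$ qubits retain a constant fraction of the Holevo information $\chi$ of any binary ensemble, and we prove that this order is optimal as $\chi\to0$.

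## 1 Introduction

A strong data-processing inequality limits how much distinguishability can survive a noisy channel. When the noise is added deliberately, as in private data release, one also wants a channel that loses no more than necessary.

The quantum hockey-stick divergences [2],

$$E_\lambda(\rho\|\sigma)=\operatorname{Tr}[(\rho-\lambda\sigma)_+],\qquad\lambda\ge1,$$

are well suited to this problem. Integrating them over the threshold $\lambda$ gives the quantum relative entropy [3] and a family of quantum $f$-divergences [4]. They also describe privacy. A channel is $(\ln\gamma,\delta)$-quantum locally differentially private when $E_\gamma\le\delta$ between any two of its outputs [5].

Extending classical work of Zamanlooy and Asoodeh [6], Nuradha, George and Hirche [1] proved a non-linear SDPI for such channels. They showed its tightness for $\delta=0$ by measuring the Neyman–Pearson test of $\rho-\lambda\sigma$ and randomizing the resulting bit. That channel is tailored to one value of $\lambda$, whereas an $f$-divergence involves all of them. This leads to our question:

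*Given two quantum states, can a single private channel achieve the non-linear SDPI at all thresholds?*

For orthogonal states the answer is yes, because all their Neyman–Pearson tests coincide. This case is treated by Shi and Wang [7], and the extremal output pair appears in [8]. For classical distributions the tests are nested. Optimal mechanisms for a given $f$-divergence are then well understood [9]: they sort by likelihood ratio, quantize and randomize [10] (see also [11]).

General quantum states have no likelihood ratio to sort by. Their Neyman–Pearson tests generate the whole minimal sufficient algebra [12]. Quantization is also obstructed. Wolff et al. [13] showed that a quantum system cannot in general be compressed to bounded dimension with arbitrarily small loss of mutual information, and Song and Zong [14] extended this to binary ensembles. Existing bounds for private quantum hypothesis testing [4, 15, 16, 17] use contraction coefficients or the trace distance. They do not determine the optimal relative entropy up to constants when $\gamma$ is large.

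### 1.1 Contributions

- We show that any pair of states can be compressed so that a fraction $1/48$ of every $E_\lambda$, $1\le\lambda\le\Lambda$, survives. The output dimension is $O\big((1+\ln(E_1/E_\Lambda))^2\big)$, whatever the input dimension (Theorem 1).

- We answer the question above up to constants. One private channel achieves the non-linear SDPI at all thresholds, within a factor $302$ in the value and a factor $2$ in $\lambda-1$ (Theorem 2).

- We determine how many thresholds can be served with vanishing loss as $\gamma\to\infty$, uniformly in the dimension. For commuting states any fixed number can. For general states two can (Proposition 3), but three cannot (Theorem 3).

- We prove a quantum counterpart of the theorem on information-distilling quantizers of Bhatt, Nazer, Ordentlich and Polyanskiy [18], with the optimal order of the number of qubits (Theorem 4 and Proposition 4). Thus the incompressibility of binary ensembles costs at most a constant factor.

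- We determine the optimal private $f$-divergence of every pair of states up to a constant, for a class of $f$ that includes the relative entropy (Corollary 1). Quantum outputs are necessary here, since private measurements can lose a factor of order $\ln\gamma$ (Proposition 5).

We have not optimized the constants.

## 2 Notations and Preliminaries

All Hilbert spaces are finite-dimensional. A Hermitian operator $H$ has Jordan decomposition $H=H_+-H_-$. An *effect* is an operator $0\le O\le I$. The operator norm is $\|\cdot\|$, Schatten norms are $\|\cdot\|_p$, and $\mathcal N^\dagger$ is the adjoint of a channel $\mathcal N$.

We have

$$E_\lambda(\rho\|\sigma)=\max_{0\le O\le I}\operatorname{Tr}[O(\rho-\lambda\sigma)].\tag{1}$$

The maximum is attained by the *Neyman–Pearson test*, the projection onto the support of $(\rho-\lambda\sigma)_+$. By (1), $E_\lambda$ is non-increasing and $1$-Lipschitz in $\lambda$. When the pair is fixed, we write

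$$E_\lambda=E_\lambda(\rho\|\sigma),\qquad E_\lambda^{\mathcal N}=E_\lambda(\mathcal N(\rho)\|\mathcal N(\sigma)).$$

For a convex, twice differentiable $f$ with $f(1)=0$, the $f$-divergence of [4] is

$$D_f(\rho\|\sigma)=\int_1^\infty\Big(f''(\lambda)E_\lambda(\rho\|\sigma)+\lambda^{-3}f''(\lambda^{-1})E_\lambda(\sigma\|\rho)\Big)\,d\lambda.\tag{2}$$

For $f(x)=x\ln x$ this is the Umegaki relative entropy [3, 4]:

$$D(\rho\|\sigma)=\int_1^\infty\Big(\frac{E_\lambda(\rho\|\sigma)}{\lambda}+\frac{E_\lambda(\sigma\|\rho)}{\lambda^2}\Big)\,d\lambda.\tag{3}$$

### 2.1 Private Channels and the Non-Linear SDPI

For $\gamma\ge1$ and $\delta\in[0,1]$, let $\mathcal B^{\gamma,\delta}$ be the class of channels with $E_\gamma(\mathcal N(\omega)\|\mathcal N(\omega'))\le\delta$ for all states $\omega,\omega'$. The output dimension is unrestricted. The class is closed under pre- and post-processing.

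We use two constructions. The first is the depolarizing channel in dimension $m$,

$$\mathcal D_m(X)=\frac{(\gamma-1)X+\operatorname{Tr}[X]\,I}{\gamma-1+m}.\tag{4}$$

Its outputs lie between $I/(\gamma-1+m)$ and $\gamma I/(\gamma-1+m)$, so $\mathcal D_m\in\mathcal B^{\gamma,0}$.

The second is the flagged mixture $\mathcal N=\bigoplus_iw_i\mathcal N_i$, where $(w_i)$ is a probability vector. It satisfies $E_\lambda^{\mathcal N}=\sum_iw_iE_\lambda^{\mathcal N_i}$ for every pair of inputs. Hence $\mathcal N_i\in\mathcal B^{\gamma,\delta_i}$ implies $\mathcal N\in\mathcal B^{\gamma,\sum_iw_i\delta_i}$.

After rearrangement, the non-linear SDPI of [1, Section 3] states that every $\mathcal N\in\mathcal B^{\gamma,\delta}$ satisfies, for all $\lambda\ge1$,

$$E_\lambda^{\mathcal N}\le U_\lambda^{\gamma,\delta}(\rho\|\sigma):=\delta E_\lambda+(1-\delta)\frac{\big((\gamma-1)E_\lambda-(\lambda-1)\big)_+}{\gamma+1}.\tag{5}$$

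The right-hand side is non-increasing in $\lambda$.

## 3 Compression of Hockey-Stick Divergences

The channel (4) destroys almost all information when $m\gg\gamma$, so we first reduce the dimension. As in classical quantization [18], we keep only a geometric sequence of scales. The difficulty is that the corresponding tests do not commute.

Our first lemma stores $k$ arbitrary projections in a system of dimension $O(k^2)$, up to an explicit remainder. The recursion is similar in spirit to Cuculescu's construction for non-commutative martingales [19], with effects in place of projections.

**Lemma 1.** *Let $T_1,\dots,T_k$ be projections. Set $P_0=0$ and*

$$P_i=P_{i-1}+(I-P_{i-1})T_i(I-P_{i-1}).\tag{6}$$

*Then $0\le P_i\le I$. Moreover, there are a channel $\mathcal C$ with output dimension $\binom{k+2}{2}$ and effects $O_1,\dots,O_k$ such that $\operatorname{Tr}O_i=i-\frac12$ and*

$$\mathcal C^\dagger(O_i)=\tfrac14\big(T_i+P_{i-1}-P_{i-1}T_iP_{i-1}\big).\tag{7}$$

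*Proof.* If $0\le P_{i-1}\le I$, then $0\le P_i\le P_{i-1}+(I-P_{i-1})^2\le I$. This proves the first claim.

Put $B_i=T_i(I-P_{i-1})$ and $M_i=B_i^\dagger B_i$, so that $P_i=\sum_{a\le i}M_a$. Define

$$\begin{aligned}
K_{a,0}&=\tfrac1{\sqrt2}M_a^{1/2}&&(1\le a\le k),\\
K_{a,i}&=\tfrac1{\sqrt2}M_a^{1/2}B_i&&(1\le a<i\le k),\\
K_{i,i}&=\tfrac1{\sqrt2}(I-P_{i-1})^{1/2}B_i&&(1\le i\le k),\\
K_\perp&=(I-P_k)^{1/2}.
\end{aligned}$$

These are $\binom{k+2}2$ operators, and

$$\sum_xK_x^\dagger K_x=\tfrac12P_k+\tfrac12\sum_iB_i^\dagger\big(P_{i-1}+I-P_{i-1}\big)B_i+I-P_k=I.$$

Let $\mathcal C$ apply the isometry $\sum_x|x\rangle\otimes K_x$ and discard the second factor. Then $\mathcal C^\dagger(|x\rangle\langle y|)=K_x^\dagger K_y$.

With $|v_{a,i}\rangle=(|a,0\rangle+|a,i\rangle)/\sqrt2$, set

$$O_i=\sum_{a<i}|v_{a,i}\rangle\langle v_{a,i}|+\tfrac12|i,i\rangle\langle i,i|.$$

The vectors in this expression are orthonormal, so $O_i$ is an effect of trace $i-\frac12$. Writing $P=P_{i-1}$ and $B=B_i$, we get

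$$4\,\mathcal C^\dagger(O_i)=(I+B)^\dagger P(I+B)+B^\dagger(I-P)B=P+PB+B^\dagger P+B^\dagger B.$$

The last three terms are $PT_i(I-P)$, $(I-P)T_iP$ and $(I-P)T_i(I-P)$. They sum to $T_i-PT_iP$. ∎

The remainder in (7) need not be small in norm. However, for Neyman–Pearson tests taken in the right order, it costs at most half of the signal.

**Lemma 2.** *Let $H_1\le H_2\le\dots\le H_k$ be Hermitian, and suppose that $e_i=\operatorname{Tr}[(H_i)_+]$ satisfies $e_i\ge6e_{i-1}$ for $i\ge2$. Apply Lemma 1 to the support projections $T_i$ of $(H_i)_+$. Then*

$$\operatorname{Tr}[O_i\,\mathcal C(H_i)]\ge e_i/8\qquad(1\le i\le k).$$

*Proof.* Let $n_i=\operatorname{Tr}[(H_i)_-P_i]$. Since $P_0=0$ and $P_1=T_1$, the claim holds for $i=1$, and $n_1=0$.

Let $i\ge2$ and $P=P_{i-1}$. Every operator $0\le R\le P$ satisfies

$$\operatorname{Tr}[H_iR]\ge\operatorname{Tr}[H_{i-1}R]\ge-n_{i-1}.\tag{8}$$

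Taking $R=P$ gives

$$\operatorname{Tr}[(H_i)_-P]=\operatorname{Tr}[(H_i)_+P]-\operatorname{Tr}[H_iP]\le e_i+n_{i-1}.$$

Since $(H_i)_-T_i=T_i(H_i)_-=0$ and $0\le PT_iP\le P^2\le P$, we also have

$$\operatorname{Tr}[(H_i)_-(I-P)T_i(I-P)]=\operatorname{Tr}[(H_i)_-PT_iP]\le\operatorname{Tr}[(H_i)_-P].$$

By (6), it follows that $n_i\le2(e_i+n_{i-1})$. As $e_{i-1}\le e_i/6$, induction gives $n_i\le3e_i$.

Now apply (8) to $R=P-PT_iP$ and use (7):

$$4\operatorname{Tr}[O_i\,\mathcal C(H_i)]\ge e_i-n_{i-1}\ge e_i-3e_{i-1}\ge e_i/2.\qquad∎$$

**Theorem 1.** *Let $\rho,\sigma$ be states and let $\Lambda\ge1$ satisfy $E_\Lambda>0$. Put $k=1+\lfloor\log_6(E_1/E_\Lambda)\rfloor$. There is a channel $\mathcal C$ with output dimension $\binom{k+2}2$ such that*

$$E_\lambda^{\mathcal C}\ge\frac1{48}E_\lambda\qquad\text{for all }\lambda\in[1,\Lambda].$$

*Proof.* By continuity, there are thresholds $\Lambda=\lambda_1>\dots>\lambda_k\ge1$ with

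$$e_i:=E_{\lambda_i}=6^{i-1}E_\Lambda.$$

Apply Lemma 2 to $H_i=\rho-\lambda_i\sigma$. Given $\lambda\in[1,\Lambda]$, let $i$ be the largest index with $\lambda_i\ge\lambda$. Then

$$\lambda\le\lambda_i\quad\text{and}\quad E_\lambda\le6e_i.\tag{9}$$

For $i<k$ this holds because $\lambda>\lambda_{i+1}$, and for $i=k$ because $E_1<6^kE_\Lambda$. Therefore $E_\lambda^{\mathcal C}\ge E_{\lambda_i}^{\mathcal C}\ge e_i/8\ge E_\lambda/48$. ∎

## 4 Simultaneous Achievability

We now add privacy. In the next two propositions, $\gamma>1$ and $\rho\ne\sigma$. Let $1<\Lambda<\lambda_*$ be the unique solutions of

$$(\gamma-1)E_\Lambda=8(\Lambda-1),\qquad(\gamma-1)E_{\lambda_*}=\lambda_*-1.\tag{10}$$

The bound $U^{\gamma,0}_\lambda$ vanishes exactly when $\lambda\ge\lambda_*$.

On $[1,\Lambda]$ we depolarize the compressed states. The noise collected by $O_i$ grows linearly in $i$, while its signal grows geometrically.

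**Proposition 1.** *There is $\mathcal N_1\in\mathcal B^{\gamma,0}$ such that*

$$E_\lambda^{\mathcal N_1}\ge\frac1{144}\,\frac{\gamma-1}{\gamma+1}\,E_\lambda\qquad\text{for all }\lambda\in[1,\Lambda].$$

*Proof.* Keep the notation of the proof of Theorem 1. Put $g=\gamma-1$, $m=\binom{k+2}2$ and $\mathcal N_1=\mathcal D_m\circ\mathcal C$. Since $\operatorname{Tr}H_i=-(\lambda_i-1)$, Lemmas 1 and 2 give

$$E_{\lambda_i}^{\mathcal N_1}\ge\operatorname{Tr}[O_i\,\mathcal N_1(H_i)]\ge\frac{ge_i/8-(i-\frac12)(\lambda_i-1)}{g+m}.$$

We have $i-\frac12\le\frac12\,6^{i-1}$ and $\lambda_i-1\le\Lambda-1=ge_1/8$. So the numerator is at least $ge_i/16$.

For the denominator, the Lipschitz property gives $E_1\le E_\Lambda+\Lambda-1=(1+g/8)E_\Lambda$. Hence

$$m\le3\cdot6^{k-1}\le3(1+g/8),$$

and so $g+m\le\frac32(\gamma+1)$. Thus $E_{\lambda_i}^{\mathcal N_1}\ge ge_i/(24(\gamma+1))$, and (9) completes the proof. ∎

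The remaining thresholds are handled by the binary channel of [1], tuned to $\lambda_*$.

**Proposition 2.** *There is $\mathcal N_2\in\mathcal B^{\gamma,0}$ such that $E_\lambda^{\mathcal N_2}\ge(\lambda_*-\lambda)/(\gamma+1)$ for all $\lambda\in[1,\lambda_*]$.*

*Proof.* Measure the Neyman–Pearson test $T$ at $\lambda_*$ and apply $\mathcal D_2$ to the outcome. The output corresponding to $T$ gives

$$(\gamma+1)E_\lambda^{\mathcal N_2}\ge(\gamma-1)\operatorname{Tr}[T(\rho-\lambda\sigma)]-(\lambda-1)\ge(\gamma-1)E_{\lambda_*}-(\lambda-1)=\lambda_*-\lambda.\qquad∎$$

Combining the two channels gives our main result.

**Theorem 2.** *For all states $\rho,\sigma$, all $\gamma\ge1$ and all $\delta\in[0,1]$, there is a channel $\mathcal N\in\mathcal B^{\gamma,\delta}$ such that, for every $\lambda\ge1$,*

$$E_\lambda(\mathcal N(\rho)\|\mathcal N(\sigma))\ge\frac1{302}\,U^{\gamma,\delta}_{2\lambda-1}(\rho\|\sigma).\tag{11}$$

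*The same channel satisfies (11) with $\rho$ and $\sigma$ exchanged.*

*Proof.* First let $\delta=0$. We may assume $\gamma>1$ and $\rho\ne\sigma$, since otherwise the right-hand side vanishes. For the same reason, we need only consider $\lambda$ with $2\lambda-1\le\lambda_*$, that is, $\lambda-1\le\lambda_*-\lambda$.

If $\lambda\le\Lambda$, Proposition 1 gives $U_\lambda^{\gamma,0}\le144\,E_\lambda^{\mathcal N_1}$. If $\lambda>\Lambda$, then $(\gamma-1)E_\lambda\le8(\lambda-1)$, and Proposition 2 gives

$$U_\lambda^{\gamma,0}\le\frac{7(\lambda-1)}{\gamma+1}\le7E_\lambda^{\mathcal N_2}.$$

In both cases, $\mathcal N'=\frac{144}{151}\mathcal N_1\oplus\frac7{151}\mathcal N_2$ satisfies

$$E_\lambda^{\mathcal N'}\ge U_\lambda^{\gamma,0}/151\ge U_{2\lambda-1}^{\gamma,0}/151.$$

Construct $\mathcal N''$ in the same way for $(\sigma,\rho)$. Then $\mathcal N_0=\frac12\mathcal N'\oplus\frac12\mathcal N''$ has the required properties.

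For general $\delta$, take $\mathcal N=\delta\,\mathrm{id}\oplus(1-\delta)\mathcal N_0\in\mathcal B^{\gamma,\delta}$. Then $E^{\mathcal N}_\lambda=\delta E_\lambda+(1-\delta)E_\lambda^{\mathcal N_0}$, and (11) follows from $E_\lambda\ge E_{2\lambda-1}$. ∎

**Remark 1** (Threshold shift and output size). The proof gives (11) with $U_\lambda^{\gamma,\delta}$ in place of $U_{2\lambda-1}^{\gamma,\delta}$ whenever $\lambda\le(1+\lambda_*)/2$. For $\delta=0$, the output dimension is $O((1+\ln\gamma)^2)$.

## 5 Two Thresholds versus Three

By (5),

$$0\le E_\lambda-U_\lambda^{\gamma,\delta}\le\frac{\lambda+1}{\gamma+1}.\tag{12}$$

So for large $\gamma$ the SDPI allows each divergence to survive almost completely, and one may hope that the constants in Theorem 2 can be made to tend to one.

For commuting states, any $n$ thresholds can indeed be served almost perfectly. Their tests are nested and define a measurement with $n+1$ outcomes. Following it by $\mathcal D_{n+1}$ loses at most $(\lambda+1)(n+1)/(\gamma+n)$ at each of these thresholds $\lambda$.

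For general states, a similar statement holds for two thresholds. We use Jordan's lemma, which was applied to compression in [13, 20].

**Proposition 3.** *For all states $\rho,\sigma$, thresholds $\lambda_1,\lambda_2\ge1$ and $\gamma\ge1$, there is $\mathcal N\in\mathcal B^{\gamma,0}$ with*

$$E_{\lambda_i}^{\mathcal N}\ge E_{\lambda_i}-\frac{2(\lambda_i+1)}{\sqrt\gamma},\qquad i=1,2.$$

*Proof.* Let $T_1,T_2$ be the Neyman–Pearson tests, and write $|\theta\rangle=\cos\theta|0\rangle+\sin\theta|1\rangle$. Jordan's lemma decomposes the space into blocks of dimension at most two that are invariant under both tests. After padding the one-dimensional blocks, we may assume

$$T_1=\bigoplus_\alpha|0\rangle\langle0|,\qquad T_2=\bigoplus_\alpha|\theta_\alpha\rangle\langle\theta_\alpha|,\qquad\theta_\alpha\in[0,\pi/2].$$

Split $[0,\pi/2]$ into $r=\lceil\sqrt\gamma\rceil$ equal intervals with midpoints $\vartheta_j$. Let $\mathcal C$ measure $\alpha$ and output the qubit together with the index $j$ of the interval containing $\theta_\alpha$. The projections

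$$O_1=I_r\otimes|0\rangle\langle0|,\qquad O_2=\sum_j|j\rangle\langle j|\otimes|\vartheta_j\rangle\langle\vartheta_j|$$

have trace $r$ and satisfy $\|\mathcal C^\dagger(O_i)-T_i\|\le1/r$. Since $\gamma\ge(r-1)^2$, we also have

$$\|\mathcal D_{2r}^\dagger(O_i)-O_i\|=\frac r{\gamma-1+2r}\le\frac1r.$$

Thus $\mathcal N=\mathcal D_{2r}\circ\mathcal C$ satisfies $\|\mathcal N^\dagger(O_i)-T_i\|\le2/r$. The claim follows from (1) and $\|\rho-\lambda_i\sigma\|_1\le\lambda_i+1$. ∎

For three thresholds we combine a quantum expander with a recovery map, as do the incompressibility results [13, 14]. Those results constrain the output dimension, which is unrestricted for a private channel. They also require the whole mutual information to be nearly preserved, whereas we constrain only three hockey-stick divergences.

We obtain the expander from a Cayley graph, following Harrow [21]. We use the following consequence of Selberg's theorem [22, Section 4.4]. Let

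$$u=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad w=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

There is $\kappa_0\in(0,1]$ such that, for every prime $p$, every unitary representation $\pi$ of $\mathrm{SL}_2(\mathbb F_p)$, and every vector $v$ orthogonal to the invariant vectors,

$$\|\pi(u)v-v\|^2+\|\pi(w)v-v\|^2\ge\kappa_0\|v\|^2.\tag{13}$$

Put $\kappa=\kappa_0/8$.

**Lemma 3.** *For every prime $p\ge5$ there are Hermitian unitaries $A_1,A_2,A_3$ on $\mathbb C^p$ such that every $\mathcal M\in\mathcal B^{\gamma,\delta}$ with input $\mathbb C^p$ satisfies*

$$\sum_{i=1}^3\Big(1-\frac{\|\mathcal M(A_i)\|_1}p\Big)\ge\frac\kappa2\Big(1-\delta-\frac\gamma p\Big).$$

*Proof.* Identify $\mathbb C^p$ with the functions of sum zero on the projective line over $\mathbb F_p$, using a real orthonormal basis. The group $\mathrm{SL}_2(\mathbb F_p)$ acts doubly transitively on this line, so its representation on $\mathbb C^p$ is irreducible. The representation is also real. Hence the invariant vectors in $\mathbb C^p\otimes\mathbb C^p$ are the multiples of $\sum_x|xx\rangle$. Let $\Omega$ be the projection onto them.

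Let $A_1,A_2,A_3$ be induced by the involutions $x\mapsto1-x$, $x\mapsto-x$ and $x\mapsto1/x$. They are real, symmetric and unitary. The products $A_1A_2$ and $A_2A_3$ represent $u$ and $w$. Put $S_i=A_i\otimes A_i$. By the triangle inequality, the left-hand side of (13) for the tensor square is at most

$$4\sum_i\|S_iv-v\|^2=8\sum_i\langle v,(I-S_i)v\rangle.$$

Since $S_i\Omega=\Omega$, it follows that

$$\sum_i(I-S_i)\ge\kappa(I-\Omega).\tag{14}$$

Let $W=\mathcal M(I)$, and restrict the output space to its support. Composing $\mathcal M$ with its Petz recovery map gives the unital channel

$$\Phi(X)=\mathcal M^\dagger\big(W^{-1/2}\mathcal M(X)W^{-1/2}\big),$$

which lies in $\mathcal B^{\gamma,\delta}$. Comparing the inputs $|x\rangle\langle x|$ and $I/p$ gives $\langle x|\Phi(|x\rangle\langle x|)|x\rangle\le\gamma/p+\delta$. Since $\Omega\le\sum_x|xx\rangle\langle xx|$, the Choi state $J=(\mathrm{id}\otimes\Phi)(\Omega)$ satisfies

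$$\operatorname{Tr}[J\Omega]\le\gamma/p+\delta.$$

On the other hand, let $Y_i=\mathcal M(A_i)$. Hölder's inequality and $\operatorname{Tr}W=p$ give $\|Y_i\|_1\le\sqrt p\,\|W^{-1/4}Y_iW^{-1/4}\|_2$. Therefore

$$\operatorname{Tr}[JS_i]=\frac1p\|W^{-1/4}Y_iW^{-1/4}\|_2^2\ge\Big(\frac{\|Y_i\|_1}p\Big)^2\ge\frac{2\|Y_i\|_1}p-1.$$

Taking the expectation of (14) in $J$ proves the claim. ∎

It remains to place $A_1,A_2,A_3$ on a single line of operators $\rho-\lambda\sigma$. We do this by interpolating them with a Schur complement.

**Lemma 4.** *Let $A_1,A_2,A_3$ be Hermitian unitaries on $\mathbb C^p$, and let $(t_1,t_2,t_3)=(-2,0,2)$. There is a Hermitian $K$ on $\mathbb C^{3p}$ with $\|K\|\le5$ such that each $(K-t_i)^{-1}$ exists, has norm at most $7$, and has upper left $p\times p$ block $A_i$.*

*Proof.* The operators $X=A_3-A_2+2I$ and $Y=A_2-A_1+2I$ are positive semidefinite. Put

$$C_1=\frac{9X+3Y}{16},\qquad C_2=\frac{3X+9Y}{16},\qquad C_0=A_2+C_1-C_2,$$

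$$K=\begin{pmatrix}C_0&C_1^{1/2}&C_2^{1/2}\\C_1^{1/2}&I&0\\C_2^{1/2}&0&-I\end{pmatrix}.$$

We have $\|C_0\|\le5/2$. The row $R=(C_1^{1/2},C_2^{1/2})$ satisfies $\|R\|^2=\|C_1+C_2\|\le9/2$. Hence $\|K\|\le5$.

For $t=t_i$, the lower right block $Q=\operatorname{diag}((1-t)I,(-1-t)I)$ of $K-t$ satisfies $\|Q^{-1}\|\le1$. Its Schur complement is

$$F(t)=C_0-tI+\frac{C_1}{t-1}+\frac{C_2}{t+1}.$$

Substitution gives $F(-2)=A_2+2I-Y=A_1$, $F(0)=A_2$ and $F(2)=A_2-2I+X=A_3$. Since $A_i^{-1}=A_i$, block inversion gives

$$(K-t_i)^{-1}=\begin{pmatrix}0&0\\0&Q^{-1}\end{pmatrix}+\begin{pmatrix}I\\-Q^{-1}R^\dagger\end{pmatrix}A_i\begin{pmatrix}I&-RQ^{-1}\end{pmatrix}.$$

This has upper left block $A_i$ and norm at most $1+(1+9/2)\le7$. ∎

**Theorem 3.** *There is a universal $c_0\in(0,1)$ with the following property. For every prime $p\ge5$ there are states on $\mathbb C^{3p+1}$ with $\sigma/2\le\rho\le11\sigma$ such that every $\mathcal N\in\mathcal B^{\gamma,\delta}$ with $\delta+\gamma/p\le1/2$ satisfies*

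$$\max_{\lambda\in\{4,6,8\}}\big(E_\lambda-E_\lambda^{\mathcal N}\big)\ge c_0.$$

*Proof.* Take $A_i$ from Lemma 3 and $K$ from Lemma 4. Put $\eta=\kappa/2016$, $Z=66p$ and $V=\operatorname{diag}(\eta I,I,I)$. Define

$$\rho=\frac{V(K+6)V}Z\oplus a,\qquad\sigma=\frac{V^2}Z\oplus b,$$

where the scalars $a,b$ make the traces equal to one. Since $I\le K+6\le11I$, we have $a,b\in[1/2,1]$ and $\sigma/2\le\rho\le11\sigma$.

Let $\lambda_i=6+t_i$, $H_i=\rho-\lambda_i\sigma$ and $\Delta_i=E_{\lambda_i}-E_{\lambda_i}^{\mathcal N}$. The first block of $H_i$ is $V(K-t_i)V/Z$. Because $\mathcal N$ preserves the trace,

$$\|H_i\|_1-\|\mathcal N(H_i)\|_1=2\Delta_i.$$

Define

$$G_i=(\eta V^{-1})(K-t_i)^{-1}(\eta V^{-1})\oplus0.$$

Here $\eta V^{-1}=\operatorname{diag}(I,\eta I,\eta I)$. So Lemma 4 gives $\|G_i\|\le7$ and $\|G_i-A_i\oplus0\|\le14\eta$, whence

$$\|G_i-A_i\oplus0\|_1\le42p\eta.\tag{15}$$

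On the first block, $G_i=(\eta^2/Z)H_i^{-1}$. Corresponding eigenvalues $g$ of $G_i$ and $h$ of $H_i$ therefore satisfy

$$0<g/h=Zg^2/\eta^2\le\beta:=49Z/\eta^2.$$

It follows that $\beta\|H_i\|_1=\|G_i\|_1+\|\beta H_i-G_i\|_1$. The triangle inequality and data-processing give $\beta\|\mathcal N(H_i)\|_1\le\|\mathcal N(G_i)\|_1+\|\beta H_i-G_i\|_1$. Subtracting, we obtain

$$\|G_i\|_1-\|\mathcal N(G_i)\|_1\le2\beta\Delta_i.$$

Let $\mathcal M(X)=\mathcal N(X\oplus0)$ for operators $X$ on $\mathbb C^p$. Then $\mathcal M\in\mathcal B^{\gamma,\delta}$. Using (15) twice,

$$1-\frac{\|\mathcal M(A_i)\|_1}p\le84\eta+\frac{2\beta}p\Delta_i=\frac\kappa{24}+\frac{6468}{\eta^2}\Delta_i.$$

By Lemma 3, the left-hand side is at least $\kappa/12$ for some $i$. The theorem follows with $c_0=\kappa\eta^2/(24\cdot6468)$. ∎

**Remark 2** (Range of $\gamma$). In dimension $d=3p+1$, the channel $\mathcal D_d$ loses only $O(d/\gamma)$ at these thresholds. So the range of $\gamma$ in Theorem 3 is optimal up to a constant factor.

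## 6 Distilling Holevo Information

Consider the ensemble that assigns probabilities $q\in(0,1)$ and $\bar q=1-q$ to $\rho$ and $\sigma$. With $\omega=q\rho+\bar q\sigma$, its Holevo information is

$$\chi=qD(\rho\|\omega)+\bar qD(\sigma\|\omega).$$

Classically, $O(\log(1/\chi))$ quantization levels retain a constant fraction of $\chi$ [18]. Theorem 1 gives a quantum counterpart.

**Theorem 4.** *For every binary ensemble with Holevo information $\chi>0$, there is a channel with output dimension at most $\frac12\big(3+\log_6(2/\chi)\big)^2$ whose output ensemble has Holevo information at least $\chi/192$.*

*Proof.* For $\lambda\ge1$ and $z=q\lambda+\bar q$, we have

$$E_{\lambda/z}(\rho\|\omega)=\frac{\bar q}zE_\lambda,\qquad E_z(\omega\|\sigma)=qE_\lambda.$$

Also $E_\mu(\rho\|\omega)=0$ for $\mu\ge1/q$. Substituting these identities and their mirror images into (3) gives

$$\chi=\int_1^\infty w_q(\lambda)E_\lambda(\rho\|\sigma)\,d\lambda+\int_1^\infty w_{\bar q}(\lambda)E_\lambda(\sigma\|\rho)\,d\lambda,\qquad w_q(\lambda)=\frac{q\bar q}{\lambda(q\lambda+\bar q)}.\tag{16}$$

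By symmetry, assume that the first integral is at least $\chi/2$. Its total weight is $\int_1^\infty w_q=q\ln(1/q)\le1/e$. So the thresholds with $E_\lambda<\chi/2$ contribute less than $\chi/4$. Hence there is a finite $\Lambda$ with

$$E_\Lambda\ge\chi/2\quad\text{and}\quad\int_1^\Lambda w_q(\lambda)E_\lambda\,d\lambda\ge\chi/4.$$

Apply Theorem 1, where now $k\le1+\log_6(2/\chi)$, and use (16) for the output ensemble. ∎

For the converse we use a dyadic example like those in the classical setting [18], and show that it also resists quantum outputs.

**Proposition 4.** *For every $n\ge1$ there is an equiprobable binary ensemble with $n4^{-n}\le\chi\le2n4^{-n}$ such that every channel with output dimension $m$ retains Holevo information at most $32m^2\chi/n$.*

*Proof.* For $1\le j\le n$, give each of the symbols $x=(j,\pm)$ probability $\omega_x=4^{-j}$ and score $\ell_x=\pm2^{j-n}$. Put the remaining probability on one symbol of score zero. The two states are diagonal, with entries $\omega_x(1+\ell_x)$ and $\omega_x(1-\ell_x)$. The bounds on $\chi$ follow from $\sum_x\omega_x\ell_x^2=2n4^{-n}$ and

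$$\ell^2\le(1+\ell)\ln(1+\ell)+(1-\ell)\ln(1-\ell)\le2\ell^2\qquad(|\ell|\le1).$$

Suppose that $0\le t_x\le1$ and $\sum_x\omega_xt_x\le y$. Splitting the sum below at $4^j=2/y$ gives

$$\sum_x\omega_x|\ell_x|t_x\le2^{-n}\sum_j2^j\min\{y,2\cdot4^{-j}\}\le2^{-n}\sqrt{32y}.\tag{17}$$

Let $\tau_x$ be the output state on input $x$. Put $\omega'=\sum_x\omega_x\tau_x$ and $X=\sum_x\omega_x\ell_x\tau_x$. Work on the support of $\omega'$, in an eigenbasis with eigenvalues $y_a$.

For fixed $a,b$, let $t_x=\sqrt{(\tau_x)_{aa}(\tau_x)_{bb}}$. Then $|(\tau_x)_{ab}|\le t_x$, and Cauchy–Schwarz gives $\sum_x\omega_xt_x\le\sqrt{y_ay_b}$. By (17), $|X_{ab}|^2\le32\cdot4^{-n}\sqrt{y_ay_b}$.

The relative entropy is at most the sandwiched Rényi divergence of order two [23]. Therefore

$$D(\omega'\pm X\|\omega')\le\ln\Big(1+\sum_{a,b}\frac{|X_{ab}|^2}{\sqrt{y_ay_b}}\Big)\le32m^24^{-n}\le\frac{32m^2\chi}n.\qquad∎$$

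Thus the worst-case number of qubits needed to retain a fraction $1/192$ of the Holevo information, over ensembles with Holevo information at least $\chi$, is $\Theta(\log\log(1/\chi))$ as $\chi\to0$.

## 7 Quantum Privacy

For a fixed pair of states, define the optimal private $f$-divergence

$$D_f^{\gamma,\delta}(\rho\|\sigma)=\sup_{\mathcal N\in\mathcal B^{\gamma,\delta}}D_f(\mathcal N(\rho)\|\mathcal N(\sigma)).$$

Let $\mathsf U_f^{\gamma,\delta}(\rho\|\sigma)$ be the integral (2) with each $E_\lambda$ replaced by $U_\lambda^{\gamma,\delta}$. We omit $f$ for the relative entropy.

By the quantum Stein lemma [24, 25], $D^{\gamma,\delta}$ is the best type-II error exponent when every copy passes through the same private channel and the outputs are measured jointly.

### 7.1 Optimal $f$-Divergences under Privacy Constraints

**Corollary 1.** *Suppose that both weights $w(\lambda)=f''(\lambda)$ and $w(\lambda)=\lambda^{-3}f''(1/\lambda)$ satisfy $w(2\lambda-1)\le Lw(\lambda)$ for $\lambda\ge1$. Then, for all $\rho,\sigma,\gamma,\delta$,*

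$$\frac1{604L}\,\mathsf U_f^{\gamma,\delta}(\rho\|\sigma)\le D_f^{\gamma,\delta}(\rho\|\sigma)\le\mathsf U_f^{\gamma,\delta}(\rho\|\sigma).$$

*The lower bound is achieved by a channel that does not depend on $f$. In particular, the private Stein exponent $D^{\gamma,\delta}(\rho\|\sigma)$ is within a factor $604$ of*

$$\int_1^\infty\Big(\frac{U_\lambda^{\gamma,\delta}(\rho\|\sigma)}\lambda+\frac{U_\lambda^{\gamma,\delta}(\sigma\|\rho)}{\lambda^2}\Big)\,d\lambda.$$

*Proof.* Integrating (5) gives the upper bound. For the lower bound, integrate (11) in both orders and use

$$\int_1^\infty w(\lambda)U_{2\lambda-1}\,d\lambda\ge\frac1L\int_1^\infty w(2\lambda-1)U_{2\lambda-1}\,d\lambda=\frac1{2L}\int_1^\infty w(\lambda)U_\lambda\,d\lambda.$$

The weights in (3) are decreasing, so $L=1$ for the relative entropy. ∎

The corollary covers all power functions $f''(x)=x^{\alpha-2}$, with $L=1$ for $-1\le\alpha\le2$.

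### 7.2 Differences from the Classical Setting

At any single threshold, a measurement attains (5) for $\delta=0$. No measurement can replace the channel of Theorem 2.

**Proposition 5.** *Let $\gamma\ge5$, and let $\rho,\sigma$ be pure qubit states at trace distance $\theta=1/\gamma$. Then*

$$\mathsf U^{\gamma,0}(\rho\|\sigma)\ge\frac{\theta^2}{32}\ln\frac{\gamma-1}4,$$

*while every measurement $\mathcal M\in\mathcal B^{\gamma,0}$ satisfies $D(\mathcal M(\rho)\|\mathcal M(\sigma))\le12\theta^2$.*

*Proof.* Diagonalization gives

$$E_{1+s}=\tfrac12\Big(\sqrt{s^2+4(1+s)\theta^2}-s\Big),$$

which is at least $\theta^2/(2s)$ for $s\ge\theta$. For $\theta\le s\le\theta\sqrt{\gamma-1}/2$ we have $s\le1$ and $(\gamma-1)E_{1+s}-s\ge(\gamma-1)\theta^2/(4s)$. Hence $U_{1+s}^{\gamma,0}/(1+s)\ge\theta^2/(16s)$ on this interval. Integration proves the first claim.

Let $P,Q$ be the output distributions of $\mathcal M$. By privacy, each effect of $\mathcal M$ has spectrum in some interval $[u_y,\gamma u_y]$. So $|P_y-Q_y|\le(\gamma-1)u_y\theta\le Q_y$. Consequently

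$$D(P\|Q)\le\sum_y\frac{(P_y-Q_y)^2}{Q_y}\le6\sum_y\big(\sqrt{P_y}-\sqrt{Q_y}\big)^2\le12\big(1-\sqrt{1-\theta^2}\big)\le12\theta^2,$$

where the third inequality is monotonicity of the fidelity. ∎

**Remark 3** (Comparison with earlier bounds). For these states $\lambda_*\le2$, and $E_{1+s}\le\min\{\theta,2\theta^2/s\}$ for $s\le1$. So Corollary 1 gives $D^{\gamma,0}=\Theta(\gamma^{-2}\ln\gamma)$ as $\gamma\to\infty$. The pair $\operatorname{diag}(\theta,1-\theta)$, $\operatorname{diag}(0,1)$ has the same trace distance and the same infinite relative entropy, but Corollary 1 gives it the exponent $\Theta(\gamma^{-1})$. Any upper bound that depends on the states only through these two quantities is therefore loose, on the pure pair, by a factor of order at least $\gamma/\ln\gamma$.

Finally, for commuting states with $\sigma/2\le\rho\le11\sigma$, quantizing the likelihood ratio shows that $D^{\gamma,0}\to D$ as $\gamma\to\infty$, uniformly in the dimension. This fails for quantum states.

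**Corollary 2.** *The states of Theorem 3 satisfy $\mathsf U^{\gamma,\delta}(\rho\|\sigma)\ge D(\rho\|\sigma)-O(1/\gamma)$, with a universal implied constant. However,*

$$D^{\gamma,\delta}(\rho\|\sigma)\le D(\rho\|\sigma)-c_0^2/9\qquad\text{whenever }\delta+\gamma/p\le1/2.$$

*Proof.* Both hockey-stick divergences vanish for $\lambda\ge11$, so the first claim follows from (12).

For the second, fix $\mathcal N\in\mathcal B^{\gamma,\delta}$. The loss $E_\lambda-E_\lambda^{\mathcal N}$ is non-negative. It is $1$-Lipschitz, being a difference of two non-increasing $1$-Lipschitz functions. By Theorem 3, its integral over $[3,9]$ is at least $c_0^2$. Now apply (3), where the weight $1/\lambda$ is at least $1/9$ on this interval. ∎

Since $D(\rho\|\sigma)\le\ln11$ for these states, the factor in Corollary 1 cannot be replaced by one that tends to $1$ as $\gamma\to\infty$.

## 8 Conclusion and Future Work

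For every pair of quantum states, one private channel achieves the non-linear SDPI at all thresholds, up to universal constants. The hockey-stick divergences of the inputs therefore determine the private Stein exponent up to a constant factor. Some constant loss remains even under weak privacy, and it first appears at three thresholds.

The best constants in Theorems 1 and 2 remain unknown. For Holevo information, the optimal output dimension lies between the orders $\sqrt{\ln(1/\chi)}$ and $\ln^2(1/\chi)$, and it would be interesting to know whether the classical order $\ln(1/\chi)$ is correct. Lemma 2 uses the fact that the operators $\rho-\lambda\sigma$ are totally ordered, so a version for several hypotheses that preserves all Bayesian decision problems would need a further idea.
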